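# The Exact Dimension-Free Error of the Edge-Based Formulation for Euclidean Routing Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The Edge-Based Formulation (EBF) of Oh, Pyo and Pedram computes the edge lengths of a routing tree by linear programming. It is exact in the Manhattan plane, but its solutions need not be realizable in the Euclidean metric. This paper finds the best error factors that hold in all Euclidean dimensions, for binary topologies whose leaves are the sinks.

Without delay bounds, the factor in total wire length is $\sqrt{18/7}=1.6035\ldots$. A two-pass placement achieves it, and no change of topology improves it. Hence the Steiner subratio of infinite-dimensional Hilbert space is $\sqrt{7/18}$. With linear delay bounds, every EBF solution becomes realizable when its edge lengths and bounds are multiplied by $2\sqrt2$. This factor is optimal even for the total cost of zero skew trees with a given topology. Both lower bounds need growing dimension, and the exact factors for the plane are not determined.

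## Contents

1. Introduction
2. Terminology and Problem Definition
3. Placement of Steiner Points
4. The Wire Length Gap
5. Bounded Delay and Zero Skew Routing
6. Conclusion
7. Appendix

## 1 Introduction

A routing tree can be designed by choosing its edge lengths first and placing its Steiner points afterwards. The EBF of [1] does this with one geometric requirement: the path between two sinks must be at least as long as their distance. In the Manhattan plane this guarantees a placement. Section 4.7 of [1] shows, with an equilateral triangle, that it does not in the Euclidean plane. That example is off by a factor of $2/\sqrt3$. We ask how large the factor can be for arbitrary trees.

Without delay bounds, the EBF optimum is the weight of a *minimal parametric filling* as defined in [2]. The worst ratio between a minimal filling and a shortest Steiner tree is called the *Steiner subratio* there. Sets of four and five Euclidean points are studied in [3], and the Banach spaces that realize all minimal fillings are characterized in [5]. In any metric space, a shortest tree is at most twice as long as a minimal filling [2], [4].

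In the other direction, recent preprints show that a Euclidean Steiner tree has at least $\sqrt3/(4-\sqrt2)$ times the length of a minimum spanning tree. This matches the construction of [6]; see [7], which credits Bardamov and Eriksson. Applied to large regular simplices, it gives an error approaching $1.3396\ldots$. That route cannot give more, since a minimum spanning tree weighs at most twice a minimal filling. To our knowledge, the dimension-free factor was only known to lie between $1.3396\ldots$ and $2$.

Delay bounds call for control of every edge, which is a Lipschitz extension problem. It is shown in [8] that stretching all edges by an absolute constant is enough in every normed space. The recent work [9] gives $2e$ for normed spaces and $\sqrt{8e}=4.66\ldots$ for Hilbert space. The latter constant is proved sharp there when the sinks are convex sets rather than points. In a fixed dimension one can also use the projection constant [10], [11]. It equals $4/\pi$, $3/2$ and $16/(3\pi)$ in dimensions 2, 3 and 4, and it increases without bound.

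We determine both dimension-free factors. Our main result is that the wire length factor is $\sqrt{18/7}$, whether or not the topology may be changed. The upper bound improves on those above in every dimension $d\ge4$. The lower bound must hold for all competing topologies, and we obtain it by comparing volumes of simplices. Our second result is that the factor for individual edges is $2\sqrt2$, and that zero skew trees with a given topology can lose this whole factor in total cost.

Section 2 fixes the terminology, and Section 3 gives the placement used in both upper bounds. Section 4 treats wire length and Section 5 treats delay bounds. Section 6 concludes. The Appendix proves a scalar inequality and the lower bound over all topologies.

## 2 Terminology and Problem Definition

A *topology* $T$ is a rooted tree in which every non-leaf has two children. Its $m\ge2$ leaves are the *sinks*, with given locations $x_i\in\mathbb R^d$. The other points, including the root $o$, are *Steiner points*. The parent of $v\ne o$ is $v^+$, and the edge from $v$ to $v^+$ has an assigned length $e_v\ge0$. We put $cost(e)=\sum_{v\ne o}e_v$, and we write $pathlength(u,v)$ for the sum of the assigned lengths between $u$ and $v$. All norms are Euclidean.

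The *Steiner constraints* of [1] are

$$pathlength(i,j)\ge |x_i-x_j|\qquad\text{for all sinks } i,j. \tag{1}$$

The *delay* of sink $i$ is $pathlength(o,i)$. EBF minimizes $cost(e)$ subject to (1) and to given lower and upper bounds on the delays. A solution has *zero skew* if all delays are equal.

A *placement* $z$ gives every point a location, with $z_i=x_i$ at the sinks. Locations may coincide. The *length* of the placement is

$$len(z)=\sum_{v\ne o}|z_v-z_{v^+}|.$$

We call $e$ *realizable* if some placement has $|z_v-z_{v^+}|\le e_v$ for every $v\neq o$. Thus wires may be elongated, as in [1]. The root location is free. A source with a fixed location can be treated as one more leaf in (1).

**Definition 2.1** *For a finite set $P$ of at least two sink locations, $smt(P)$ is the least length of a placement, and $mf(P)$ is the least cost of a solution of (1). Both minima are over all topologies. The Steiner subratio of a space $X$ is*

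$$ssr(X)=\inf_{P\subset X}\frac{mf(P)}{smt(P)}.$$

Any tree connecting $P$ can be put into our form by pruning it and inserting edges of length zero. So $smt(P)$ is the length of a Steiner minimal tree, and $mf(P)$ is the minimal filling weight of [2].

In the upper bound proofs we assume that all $e_v>0$. For the general case, add $\delta$ to every edge and let $\delta\to0$. Our placements lie in the convex hull of the sinks, so a subsequence of them converges.

## 3 Placement of Steiner Points

Give each edge an auxiliary *resistance* $r_v>0$. We use the weighted least squares placement for these resistances. This is a standard tool for Steiner trees [13], and the associated measures on leaves are used for extension problems in [9], [14]. Like the embedding procedures of [1], [12], it takes two passes.

**Bottom Up Centers**

For a sink $v$, let $R_v=0$ and let $\mu_v$ be the unit mass at $v$. For every $v\ne o$, let $G_v=R_v+r_v$. For a Steiner point $v$ with children $a,b$, define

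$$D_v=G_a+G_b,\qquad R_v=\frac{G_aG_b}{D_v},\qquad p_a=\frac{G_b}{D_v},\qquad p_b=\frac{G_a}{D_v},\qquad \mu_v=p_a\mu_a+p_b\mu_b .$$

Thus $\mu_v$ is a probability distribution on the sinks below $v$. Its *center* is $c_v=\mathbb E_{i\sim\mu_v}x_i$. At a Steiner point we have $c_v=p_ac_a+p_bc_b$, and we put $\Delta_v=|c_a-c_b|$.

**Top Down Locations**

Set $z_o=c_o$, and for $v\ne o$ set

$$z_v=c_v+\frac{R_v}{G_v}\,(z_{v^+}-c_v).$$

This leaves each sink at its given location. For the analysis, define $\sigma_v,L_v\ge0$ by

$$\sigma_v^2=\mathbb E_{i\sim\mu_v}|x_i-c_v|^2,\qquad L_v^2=\mathbb E_{i\sim\mu_v}\,pathlength(v,i)^2 .$$

Both vanish at sinks. The symbol $\sum_{St}$ denotes a sum over the Steiner points.

**Lemma 3.1** *Suppose $e$ satisfies (1). Then*

$$\sum_{v\ne o}\frac{|z_v-z_{v^+}|^2}{r_v}=\sum_{St}\frac{\Delta_v^2}{D_v}. \tag{2}$$

*Moreover, at each Steiner point $v$ with children $a,b$,*

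$$\sigma_v^2=p_a\sigma_a^2+p_b\sigma_b^2+p_ap_b\Delta_v^2, \tag{3}$$

$$L_v^2\le p_a(L_a+e_a)^2+p_b(L_b+e_b)^2, \tag{4}$$

$$\Delta_v^2+\sigma_a^2+\sigma_b^2\le (L_a+e_a+L_b+e_b)^2, \tag{5}$$

$$\sigma_v^2\le 2L_v^2. \tag{6}$$

**Proof** Let $Q_v=|z_v-c_v|^2/R_v$ at Steiner points and $Q_v=0$ at sinks. The top down rule gives

$$\frac{|z_v-z_{v^+}|^2}{r_v}=\frac{|z_{v^+}-c_v|^2}{G_v}-Q_v .$$

Since $p_a=R_v/G_a$, $p_b=R_v/G_b$ and $p_ap_b=R_v/D_v$, we also have

$$\frac{|z_v-c_a|^2}{G_a}+\frac{|z_v-c_b|^2}{G_b}=Q_v+\frac{\Delta_v^2}{D_v}.$$

Summing and using $Q_o=0$ gives (2).

Equation (3) is the variance of a mixture, and (4) follows from Minkowski's inequality. For independent $i\sim\mu_a$ and $j\sim\mu_b$, the left side of (5) equals $\mathbb E|x_i-x_j|^2$. So (5) follows from (1) and Minkowski's inequality. For independent $i,j\sim\mu_v$, the same reasoning gives $2\sigma_v^2=\mathbb E|x_i-x_j|^2\le(2L_v)^2$. □

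## 4 The Wire Length Gap

In this section there are no delay bounds. Put $\gamma=\sqrt{2/7}$, so that $3\gamma=\sqrt{18/7}$.

### 4.1 Upper Bound

**Theorem 4.1** *In every dimension and for every topology, if $e$ satisfies the Steiner constraints, then some placement has*

$$len(z)\le\sqrt{18/7}\;cost(e).$$

*When all $e_v>0$, it can be computed with $O(md)$ arithmetic operations and square roots.*

We choose the resistances during the bottom up pass. Let $H_v=0$ at sinks, and set

$$H_v=\sqrt{G_aG_b}\ \text{ at Steiner points},\qquad r_v=e_v+H_v-R_v\ \text{ for }v\ne o .$$

At a Steiner point, $R_v=H_v^2/D_v\le H_v/2$. Hence all $r_v>0$, and $G_v=H_v+e_v$.

Since $p_aG_a^2+p_bG_b^2=G_aG_b$, induction with (4) gives $L_v\le H_v$. Therefore (5) and (6) imply

$$\Delta_v^2+\sigma_a^2+\sigma_b^2\le D_v^2,\qquad \sigma_v\le\sqrt2\,H_v . \tag{7}$$

**Lemma 4.1** *With these resistances, every Steiner point $v$ with children $a,b$ satisfies*

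$$\frac{\Delta_v^2}{4\gamma D_v}+\gamma(D_v-R_v)\le 3\gamma(D_v-H_v)+\gamma^2(\sigma_v-\sigma_a-\sigma_b).$$

**Proof** See Section 7.1 of the Appendix.

**Proof of Theorem 4.1** From $r_v=G_v-R_v$ and $e_v=G_v-H_v$ we get

$$\sum_{v\neq o}r_v=\sum_{St}(D_v-R_v)+R_o,\qquad cost(e)=\sum_{St}(D_v-H_v)+H_o .$$

Apply $\ell\le \ell^2/(4\gamma r_v)+\gamma r_v$ to the placed length $\ell$ of each edge. By (2),

$$len(z)\le\sum_{St}\Big(\frac{\Delta_v^2}{4\gamma D_v}+\gamma(D_v-R_v)\Big)+\gamma R_o .$$

Now apply Lemma 4.1. The $\sigma$ terms telescope, leaving

$$len(z)\le3\gamma\,cost(e)-3\gamma H_o+\gamma^2\sigma_o+\gamma R_o .$$

The last three terms total at most $\gamma H_o(-3+\sqrt2\gamma+\tfrac12)\le0$. The two passes need only the centers and a constant number of scalars at each point, which gives the operation count. □

### 4.2 Example

Let $T_n$ be the complete binary tree with $2^n$ sinks. The sinks have level 0 and the root has level $n$. Give each Steiner point $u$ its own orthonormal coordinate vector $f_u$, and put $t_u=2^k$ if $u$ has level $k$. Place sink $i$ at

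$$x_i=\sum_{u\text{ above }i}\pm\, t_uf_u , \tag{8}$$

where the sign is $+$ if the path from $u$ to $i$ starts to the left, and $-$ otherwise. Call this set $P_n\subset\mathbb R^{2^n-1}$.

With $t_u=2^{-k/2}$, formula (8) would give the regular simplex in the binary arrangement of [6]. Our choice makes all levels contribute equally to $\sum_u t_u$.

Two sinks whose lowest common ancestor has level $k$ are at squared distance

$$4\cdot4^k+2\sum_{j=1}^{k-1}4^j<\frac{14}{3}\,4^k .$$

Put $h_0=0$ and $h_k=\sqrt{7/6}\;2^k$ for $k\ge1$. Assign length $h_k-h_{k-1}$ to every edge between levels $k$ and $k-1$. The path between the two sinks then has length $2h_k=\sqrt{14/3}\;2^k$, so (1) holds. The cost is

$$\sum_{k=1}^n2^{n-k+1}(h_k-h_{k-1})=\sqrt{7/6}\,(n+1)2^n . \tag{9}$$

### 4.3 Optimality of the Bound

**Theorem 4.2** *Every Euclidean tree connecting $P_n$, with any topology, has length at least*

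$$\sqrt3\sum_u t_u=\sqrt3\,n2^n .$$

**Proof** See Sections 7.2–7.4 of the Appendix.

The ratio of this bound to (9) is $\sqrt{18/7}\cdot n/(n+1)$. So the constant of Theorem 4.1 cannot be lowered, even if the topology is discarded after solving EBF.

**Corollary 4.1** *For every $d$ we have $ssr(\mathbb R^d)\ge\sqrt{7/18}$. The Steiner subratio of an infinite-dimensional Hilbert space equals $\sqrt{7/18}=0.6236\ldots$.*

**Proof** Apply Theorem 4.1 to a minimal filling. This also covers Hilbert space, since a finite set spans a finite-dimensional subspace. Orthogonal projection onto that subspace does not lengthen any tree. Hence Theorem 4.2 holds in Hilbert space too, and with (9) it gives the reverse inequality. □

### 4.4 Reduction of the Dimension

The example converges slowly in terms of its dimension. Reusing coordinates makes the convergence much faster.

**Theorem 4.3** *As $d\to\infty$,*

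$$\sqrt{7/18}\le ssr(\mathbb R^d)\le\sqrt{7/18}+O(d^{-2}\log d).$$

**Proof** Let $j\ge3$ and $d\ge3\cdot2^j$. We color the Steiner points of $T_n$ with $d$ colors so that distinct points at most $2j$ edges apart get different colors.

Color greedily in order of depth. All earlier points within $2j$ edges of $u$ lie within $j$ edges of its $j$-th ancestor, or of the root if there is no such ancestor. That neighborhood has fewer than $3\cdot2^j$ points, so a color is available.

Let $\pi$ be the linear map that sends $f_u$ to the coordinate vector of $\mathbb R^d$ indexed by the color of $u$. Consider the difference $y$ of two sinks whose lowest common ancestor has level $k$. Number the Steiner points on their path by consecutive integers $i$, with that ancestor at $i=0$. The coefficient of point $i$ in $y$ has absolute value at most $2^{k+1-|i|}$, and $|y|^2\ge4^{k+1}$. Distinct points $i,i'$ share a color only if $|i|+|i'|>2j$. There are at most $4s$ ordered pairs with $|i|+|i'|=s$, so

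$$\big||\pi y|^2-|y|^2\big|\le4^{k+1}\sum_{s>2j}4s\,2^{-s}\le\eta\,|y|^2,\qquad \eta=8(j+1)4^{-j}<1 .$$

Thus $mf(\pi P_n)\le\sqrt{1+\eta}\;mf(P_n)$.

Kirszbraun's theorem [15] states that a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Applying it to the inverse map $\pi P_n\to P_n$ gives $smt(\pi P_n)\ge\sqrt{1-\eta}\;smt(P_n)$. Letting $n\to\infty$,

$$ssr(\mathbb R^d)\le\sqrt{\frac7{18}}\sqrt{\frac{1+\eta}{1-\eta}} .$$

Take the largest $j$ with $3\cdot2^j\le d$. □

## 5 Bounded Delay and Zero Skew Routing

### 5.1 The Bounds Cannot Be Kept Unchanged

If the delay bounds must be met exactly, no constant cost factor is possible, even in the plane. Take $m/2$ distinct sinks on an arc of diameter $\delta<1$ of the unit circle, together with their antipodes. Let these two groups form the two subtrees of the root, and require every delay to be 1.

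Assign length $\delta/2$ to the sink edges, $1-\delta/2$ to the root edges, and zero to the others. For $m\ge4$ this is an EBF solution of cost at most $2+m\delta/2$. In a realizable solution, the root must be at the center and each path must follow a radius. All Steiner points are then at the center, and the cost is $m$.

We therefore scale the bounds together with the edges. This preserves zero skew and all ratios between delays.

### 5.2 Scaling the Edges

**Theorem 5.1** *In every dimension and for every topology, if $e$ satisfies the Steiner constraints, then $2\sqrt2\,e$ is realizable.*

As in [9], the proof combines duality with an estimate of Hardy type. The smaller constant uses the variance identities for point sinks.

**Proof** We need a placement with $\max_v|z_v-z_{v^+}|^2/e_v^2\le8$. Restrict the Steiner points to the convex hull of the sinks. By the minimax theorem, it suffices to find, for each probability vector $\lambda$ on the edges, a placement with

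$$\sum_{v\ne o}\lambda_v\frac{|z_v-z_{v^+}|^2}{e_v^2}\le8 . \tag{10}$$

By continuity we may assume all $\lambda_v>0$. Use the placement of Section 3 with $r_v=e_v^2/\lambda_v$, and adopt the convention $1/G_o=0$. At Steiner points define

$$A_v=\frac{L_v^2}{R_v},\qquad B_v=L_v^2\Big(\frac1{R_v}-\frac1{G_v}\Big),$$

and put $A_v=B_v=0$ at sinks. Dividing (3) by $R_v$ gives

$$\frac{\Delta_v^2}{D_v}=\frac{\sigma_v^2}{R_v}-\frac{\sigma_a^2}{G_a}-\frac{\sigma_b^2}{G_b}.$$

By (2) and (6), the left side of (10) is therefore

$$\sum_{St}\sigma_v^2\Big(\frac1{R_v}-\frac1{G_v}\Big)\le2\sum_{St}B_v . \tag{11}$$

We claim that every $v\ne o$ satisfies

$$\frac{2(L_v+e_v)^2}{G_v}\le2A_v-B_v+4\lambda_v . \tag{12}$$

At a sink, the left side is $2\lambda_v$. At a Steiner point, let $X=2R_vG_v/(R_v+G_v)$ and $Y=r_v/2$. Then $X\le(R_v+G_v)/2$, so $X+Y\le G_v$. The Cauchy–Schwarz inequality gives $(L_v+e_v)^2/G_v\le L_v^2/X+e_v^2/Y$, which is (12).

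Dividing (4) by $R_v$ shows that the left sides of (12) total at least $2\sum_{St}A_v$. Hence

$$2A_o+\sum_{v\ne o}B_v\le4 .$$

Since $B_o=A_o\ge0$, we get $\sum_{St}B_v\le4$. Now (11) gives (10). □

### 5.3 Optimality for Zero Skew Trees

**Theorem 5.2** *For every $\varepsilon>0$ there are sinks in some $\mathbb R^d$, a topology, and a zero skew solution $e$ of (1) with the following property. Every realizable zero skew solution with that topology, whatever its common delay, costs at least $(2\sqrt2-\varepsilon)\,cost(e)$. In particular, the constant of Theorem 5.1 cannot be lowered.*

The core tree and the coefficients $b_k$ below also appear in Section 5 of [9], where the leaves carry polytopes.

**Proof** Let $q\ge2$ be a power of two. Start with a complete $q$-ary *core* tree, with leaves at level 0 and root at level $n$. Put $g_k=1/k$ for $1\le k\le n$, and $g_{n+1}=0$. For each $1\le k\le n$, attach $M(g_k-g_{k+1})$ *extra* sinks as children of the core points of level $k$, divided equally among them. Here $M$ is a large integer for which these numbers are integral.

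Let the height $h(v)$ be the level of a core point, and zero for an extra sink. With orthonormal vectors $f_v$, set

$$e_v=h(v^+)-h(v),\qquad x_i=\sum_{v}\sqrt{2\big(h(v^+)^2-h(v)^2\big)}\;f_v ,$$

where the sum is over the non-root points on the path from $i$ to the root. Two sinks whose lowest common ancestor has height $k$ are at distance exactly $2k$. So (1) holds, and every delay is $n$. If the core has $K$ edges, then

$$cost(e)=K+M\sum_{k=1}^n k(g_k-g_{k+1})=K+M\sum_{k=1}^n\frac1k . \tag{13}$$

Next we make the topology binary. Join each non-leaf core point $v$ to its $q$ core children through a complete binary tree. Directly above $v$, insert a chain with one point for each extra sink of $v$, and attach that sink to it. Give all these new points height $h(v)$, and again let the edge lengths be height differences. The cost, the delays and the sink-to-sink path lengths do not change.

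Let $e'$ be any zero skew solution for this topology, realized by a placement $z$. Choose a uniformly random core leaf $v_0$, with core ancestors $v_1,\ldots,v_n$. Put $y_k=z_{v_{k-1}}-z_{v_k}$. By zero skew, the edge of each extra sink of $v_k$ has length at least $|y_1|+\cdots+|y_k|$. Counting only those edges,

$$cost(e')\ge M\sum_{k=1}^n(g_k-g_{k+1})\sum_{i\le k}\mathbb E|y_i|=M\sum_{i=1}^n g_i\,\mathbb E|y_i| . \tag{14}$$

Let $\phi_k$ be $f_{v_{k-1}}$ minus the average of $f_u$ over the $q$ core children $u$ of $v_k$. The vectors $\phi_k$ are orthogonal and have norm at most 1. Also,

$$\mathbb E[\phi_k\mid v_k]=0,\qquad\langle x_{v_0},\phi_k\rangle=(1-1/q)\sqrt{4k-2}.$$

Put $b_k=\sqrt{g_k^2-g_{k+1}^2}$, so that $|\sum_{k\ge i}b_k\phi_k|\le g_i$. Then

$$\sum_i g_i\,\mathbb E|y_i|\ge\sum_k b_k\,\mathbb E\langle x_{v_0}-z_{v_k},\phi_k\rangle=(1-1/q)\sum_k b_k\sqrt{4k-2}.$$

Finally,

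$$b_k\sqrt{4k-2}\ge\frac{\sqrt{8k^2-2}}{k(k+1)}\ge\frac{2\sqrt2}{k+2}.$$

Together with (13) and (14), this gives

$$\frac{cost(e')}{cost(e)}\ge2\sqrt2\,\Big(1-\frac1q\Big)\frac{\sum_{k=1}^n1/(k+2)}{K/M+\sum_{k=1}^n1/k}.$$

Choose $n$ and $q$ large, and then $M$ large. □

## 6 Conclusion

We determined how far the exactness of EBF carries over to Euclidean spaces of unrestricted dimension. For binary topologies, the worst loss in wire length is $\sqrt{18/7}$, with the topology fixed or free. For individual edges, and for zero skew cost with a fixed topology and a free common delay, it is $2\sqrt2$.

The examples do not settle any fixed dimension $d\ge2$. In the plane both factors lie between $2/\sqrt3$ and $4/\pi$, by the earlier work cited in Section 1. Their exact values remain to be found, as does the zero skew factor when the topology may be changed.

## References

[1] J. Oh, I. Pyo and M. Pedram, "Constructing Lower and Upper Bounded Delay Routing Trees Using Linear Programming," Report CENG 96-05, University of Southern California, 1996.

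[2] A. O. Ivanov and A. A. Tuzhilin, "One-dimensional Gromov minimal filling," arXiv:1101.0106, 2011.

[3] Z. N. Ovsyannikov, "The Steiner subratio of five points on a plane and four points in three-dimensional space," *Journal of Mathematical Sciences*, Vol. 203, pp. 864-872, 2014.

[4] A. S. Pakhomova, "Estimates of Steiner subratio and Steiner–Gromov ratio," *Moscow University Mathematics Bulletin*, Vol. 69, pp. 16-23, 2014.

[5] B. B. Bednov and P. A. Borodin, "Banach spaces that realize minimal fillings," *Sbornik: Mathematics*, Vol. 205, pp. 459-475, 2014.

[6] F. R. K. Chung and E. N. Gilbert, "Steiner trees for the regular simplex," *Bulletin of the Institute of Mathematics, Academia Sinica*, Vol. 4, pp. 313-325, 1976.

[7] B. Fu, "Improved Upper and Lower Bounds for the Euclidean Steiner Ratio in High Dimensions," arXiv:2612.43987, 2026.

[8] J. Matoušek, "Extension of Lipschitz mappings on metric trees," *Commentationes Mathematicae Universitatis Carolinae*, Vol. 31, pp. 99-104, 1990.

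[9] L. V. Kovalev, "Sharp Lipschitz retraction constants for hyperspaces of convex sets," arXiv:2612.09350, 2026.

[10] B. Grünbaum, "Projection constants," *Transactions of the American Mathematical Society*, Vol. 95, pp. 451-465, 1960.

[11] M. A. Rieffel, "Lipschitz extension constants equal projection constants," arXiv:math/0508097, 2005.

[12] K. D. Boese and A. B. Kahng, "Zero-Skew Clock Routing Trees With Minimum Wirelength," *Proc. IEEE International Conference on ASIC*, pp. 1.1.1-1.1.5, 1992.

[13] W. D. Smith, "How to find Steiner minimal trees in Euclidean d-space," *Algorithmica*, Vol. 7, pp. 137-177, 1992.

[14] F. Jiang and G. K. Luli, "Bounded linear Sobolev extension operators on weighted trees via martingales and complemented subspaces of $\ell_p$," arXiv:2612.23729, 2026.

[15] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fundamenta Mathematicae*, Vol. 22, pp. 77-108, 1934.

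## 7 Appendix

### 7.1 Proof of Lemma 4.1

The inequality is homogeneous, so let $D_v=1$. Write $\Delta=\Delta_v$, $S=\sigma_a+\sigma_b$ and $H=H_v=\sqrt{p_ap_b}\le1/2$. Then $R_v=H^2$, and (7) gives

$$\Delta^2+S^2/2\le1 . \tag{15}$$

By (3), $\sigma_v$ is the norm of the vector $(\sqrt{p_a}\,\sigma_a,\ \sqrt{p_b}\,\sigma_b,\ H\Delta)$. Its inner product with the unit vector $\frac12(\sqrt{p_b},\sqrt{p_a},\sqrt3)$ gives

$$\sigma_v\ge\tfrac12H(S+\sqrt3\Delta).$$

It is therefore enough to show that

$$F(H)=\frac{\Delta^2}{4\gamma}+\gamma(1-H^2)-3\gamma(1-H)+\gamma^2S-\frac{\gamma^2}{2}H(S+\sqrt3\Delta)$$

is nonpositive for $0\le H\le1/2$ and all $\Delta,S\ge0$ satisfying (15).

By (15) we have $S+\sqrt3\Delta\le\sqrt5$. Hence $F'(H)\ge2\gamma-\gamma^2\sqrt5/2>0$, and we may take $H=1/2$. Now

$$F(1/2)=\frac{\Delta^2}{4\gamma}-\frac{3\gamma}4+\frac{\gamma^2}4(3S-\sqrt3\Delta)$$

increases with $S$, so we may assume equality in (15). Write $\Delta=\sqrt3\,\gamma\xi$ and $S=\gamma\zeta$. Then $6\xi^2+\zeta^2=7$, and

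$$F(1/2)=\frac{3\gamma}{28}\big(7\xi^2-7+2\zeta-2\xi\big)=\frac{3\gamma}{28}\big((\xi-1)^2-(\zeta-1)^2\big).$$

The relation $6\xi^2+\zeta^2=7$ also gives $6(\xi+1)|\xi-1|=(\zeta+1)|\zeta-1|$. Since $\zeta+1\le1+\sqrt7<6$, we get $|\xi-1|\le|\zeta-1|$. So $F(1/2)\le0$. □

### 7.2 From Trees to Segments

A *labeling* of a topology assigns a vector $w_v$ to each point, such that the label of a Steiner point lies on the segment between the labels of its children. The *span* of that Steiner point is the length of this segment. The image of a labeling under an orthogonal projection is again a labeling, and no span increases.

**Lemma 7.1** *For every placement $z$ there is a labeling with $w_i=x_i$ at the sinks whose spans total at most $(2/\sqrt3)\,len(z)$.*

**Proof** Working upward, let $w_v$ be the point of the segment $[w_a,w_b]$ nearest to $z_v$. We claim that

$$\frac{\sqrt3}2|w_a-w_b|+|z_v-w_v|\le|z_v-w_a|+|z_v-w_b| . \tag{16}$$

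If $w_v$ is an endpoint, say $w_a$, then $\langle z_v-w_a,w_b-w_a\rangle\le0$. So $|z_v-w_b|\ge|w_a-w_b|$, and (16) follows. Otherwise $z_v-w_v$ is perpendicular to the segment. The right side of (16) is then at least $\sqrt{|w_a-w_b|^2+4|z_v-w_v|^2}$, which is at least the left side by Cauchy–Schwarz.

In (16), use $|z_v-w_a|\le|z_v-z_a|+|z_a-w_a|$, and likewise for $b$. Sum over the Steiner points. The terms $|z_v-w_v|$ vanish at the sinks and cancel elsewhere, except for a nonnegative root term on the left. □

### 7.3 Spans and Volumes

For a set $Y=\{y_0,\ldots,y_j\}$, let $V(Y)$ be the $j$-dimensional volume of the parallelepiped generated by $y_1-y_0,\ldots,y_j-y_0$. This does not depend on the order of the points. For $j=0$, put $V(Y)=1$.

Project orthogonally along the difference of two points $y,y'\in Y$, and let $Y'$ be the resulting list of $j$ points, with the common image of $y$ and $y'$ counted once. Since volume is base times height,

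$$V(Y)=|y-y'|\;V(Y'). \tag{17}$$

**Lemma 7.2** *Let $Y$ consist of $j+1$ affinely independent points. Consider a labeling of any topology whose set of leaf labels is exactly $Y$, with repetitions allowed. Then there are $j$ distinct Steiner points whose spans have product at least $V(Y)$.*

**Proof** We use induction on $j$. The case $j=0$ is the empty product.

For $j\ge1$, choose a lowest Steiner point $v$ whose leaves do not all have the same label. In each of its two subtrees the leaf labels agree, so all labels in that subtree agree. The children of $v$ therefore carry two distinct points $y,y'\in Y$, and the span of $v$ is $|y-y'|$.

Project the whole labeling along $y-y'$. Its leaf labels now form a set $Y'$ of $j$ affinely independent points. By induction, there are $j-1$ Steiner points whose projected spans have product at least $V(Y')>0$. None of them is $v$, because the projected span of $v$ is zero. Their original spans are no smaller. Adding $v$ and using (17) completes the induction. □

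### 7.4 Proof of Theorem 4.2

Let $N=2^n-1$. List the Steiner points of $T_n$ as $u_1,\ldots,u_N$ in order of nonincreasing level, and put $\beta_j=2t_{u_j}$. Thus $\beta_1\ge\cdots\ge\beta_N>0$. Let $Y_j$ be the orthogonal projection of $P_n$ onto the coordinates $f_{u_1},\ldots,f_{u_j}$. We first show that

$$|Y_j|=j+1,\qquad V(Y_j)=\beta_1\cdots\beta_j . \tag{18}$$

This holds for $j=0$. For $j\ge1$, every ancestor of $u_j$ comes earlier in the list, and no descendant does. So the sinks below $u_j$ give exactly two points of $Y_j$, which differ by $\beta_jf_{u_j}$.

Dropping the coordinate $f_{u_j}$ merges these two points, and it merges no others. Indeed, every other sink has that coordinate zero, and it differs in sign from the sinks below $u_j$ at its lowest common ancestor with $u_j$. Now (18) follows by induction from (17). In particular, $Y_j$ is affinely independent.

Take any topology on $P_n$ and any placement $z$. This topology also has $N$ Steiner points. Let $\alpha_1\ge\cdots\ge\alpha_N$ be the spans of the labeling from Lemma 7.1. Project that labeling onto the first $j$ coordinates and apply Lemma 7.2. We obtain

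$$\alpha_1\cdots\alpha_j\ge\beta_1\cdots\beta_j\qquad\text{for } j=1,\ldots,N. \tag{19}$$

In particular, all $\alpha_i>0$. We pass from products to sums by the classical majorization argument. Put $\beta_{N+1}=0$. Using $s-1\ge\ln s$, summation by parts and (19),

$$\sum_{i=1}^N(\alpha_i-\beta_i)\ge\sum_{i=1}^N\beta_i\ln\frac{\alpha_i}{\beta_i}=\sum_{j=1}^N(\beta_j-\beta_{j+1})\sum_{i\le j}\ln\frac{\alpha_i}{\beta_i}\ge0 .$$

By Lemma 7.1,

$$len(z)\ge\frac{\sqrt3}2\sum_i\alpha_i\ge\frac{\sqrt3}2\sum_i\beta_i=\sqrt3\sum_{k=1}^n2^{n-k}\,2^k=\sqrt3\,n2^n .\qquad\square$$
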